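# The Second-Order Error of Weighted Least Squares for Pairwise Comparisons in the BTL Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of $n$ weights from $k$ Bradley-Terry-Luce comparisons on each edge of a connected simple graph. Hendrickx, Olshevsky and Saligrama proved that a weighted least squares method attains the minimax rate for large $k$, by showing that two of its three error terms are eventually negligible. We ask what those two terms do.

For weight ratios bounded by a constant $b$ and $k\gg n\log^2 n$, we determine the expected squared sine error up to a factor $1+o(1)$, uniformly over graphs. For fixed $b>1$, the worst-case value of $k$ beyond which the method stays within a constant factor of its asymptotic error is $\Theta(n^{3/2})$. Maximum likelihood, and a one-line adjustment of the method, reach that error as soon as $k\gg n\log^2 n$.

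We then fix the graph and allow arbitrary weights. We ask whether a smooth correction of the output, of size $1/k$, can lower the $k^{-2}$ term of the error at some weights while raising it at none. For squared error in the log-weights, this is impossible exactly when the graph is 4-edge-connected. For the sine error, it is impossible exactly when the graph has at most two edges.

## 1. Introduction

Let $G$ be a connected simple graph on $n\ge2$ items, with an arbitrarily oriented edge set $E$. Item $i$ has an unknown weight $w_i>0$. Across each edge $e=(i,j)$ we observe $k$ independent comparisons, which $i$ wins with probability $p_e=w_i/(w_i+w_j)$. This is the Bradley-Terry-Luce (BTL) model. We normalize $\theta=\log w$ to lie in the space $\mathbb H$ of vectors summing to zero. Except in Theorem 3, we assume

$$\max_{i,j} w_i/w_j\le b. \tag{1}$$

Let $F_e$ be the fraction of comparisons won by $i$. The weighted least squares method (WLSM) of Hendrickx et al. (2020) returns $\hat W=\exp\hat\theta$, where

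$$\hat\theta=\arg\min_{\vartheta\in\mathbb H}\sum_{e=(i,j)}\hat c_e(\vartheta_i-\vartheta_j-Y_e)^2,\qquad Y_e=\log\frac{F_e}{1-F_e},\quad \hat c_e=F_e(1-F_e). \tag{2}$$

A fraction equal to $0$ or $1$ is moved inward by $1/(2k)$ before it is used in Eq. (2).

Their analysis splits the error into a linear term, a Taylor remainder, and a term caused by estimating the coefficients $\hat c_e$. The last two are bounded separately and dropped once $k$ exceeds an unspecified function of the instance. However, their means push in opposite directions, with a balance set by the resistances of the graph. What is their net effect? We determine how long it can dominate the error, and on which graphs it can be corrected at no cost.

### 1.1. Previous work

Hendrickx et al. (2019) proved a resistance bound for unweighted least squares, under a condition that can require $k$ of order $|E|\log^2n$. For maximum likelihood on general graphs, Chen (2023) gave entrywise bounds with resistances as the leading term. More recent guarantees are due to Han et al. (2026) and Yang and Ma (2026). These papers do not determine the error of the WLSM.

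The WLSM is an instance of the minimum logit chi-square estimator advocated by Berkson (1980). Amemiya (1980) computed its bias and second-order error for a fixed design. The bias formula (3) below is thus the graph form of a classical expression. What we add is its validity on growing graphs and its sharp worst-case size.

Whether the second-order error of Berkson's estimator can be uniformly improved was studied by Ghosh and Sinha (1981) for one parameter. They found that its Rao-Blackwellized form cannot be improved exactly when there are at least four dose levels. Tanaka et al. (2015) treated two parameters. The general link between such questions and recurrence goes back to Brown (1971); see also DasGupta and Ghosh (1983). We use that link to classify all comparison graphs.

### 1.2. Our contribution

Give edge $e$ the conductance $c_e=p_e(1-p_e)$. Let $M$ be the $n\times|E|$ incidence matrix, $L=M\operatorname{diag}(c)M^T$ the Laplacian, and $R_{ij}$ the effective resistance. For $e=(i,j)$ put $h_e=c_eR_{ij}$ and $s_e=2p_e-1$, and define

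$$\beta=L^\dagger M\gamma,\qquad \gamma_e=\tfrac12s_e-s_e(1-h_e)=s_e\left(h_e-\tfrac12\right). \tag{3}$$

The term $s_e/2$ comes from the Taylor remainder, and $-s_e(1-h_e)$ from the estimated coefficients. With $\mu_i=w_i^2/\|w\|_2^2$, set

$$\|x\|_\mu^2=\sum_{i<j}\mu_i\mu_j(x_i-x_j)^2,\qquad \mathcal V=\sum_{i<j}\mu_i\mu_jR_{ij},\qquad \mathcal B=\|\beta\|_\mu^2.$$

Here $\mathcal V=\operatorname{Tr}[(\operatorname{diag}(w)^{-1}L\operatorname{diag}(w)^{-1})^\dagger]/\|w\|_2^2$, so $\mathcal V/k$ is the rate of Hendrickx et al. (2020).

We also consider the *adjusted WLSM*, which adds $(2F_e-1)/(2k\hat c_e)$ to $Y_e$ in Eq. (2). To first order this removes half a win from each side, as suggested for weighted logits by Cox (1970).

Until Section 4, the constants $C$ and those in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $b$. The value of $C$ may change from line to line.

**Theorem 1.** *Assume Eq. (1), $k\ge3$, and $\varepsilon:=\sqrt{n/k}\,\log k\le1/C$. Then the WLSM satisfies*

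$$\mathbb E\sin^2(\hat W,w)=(1+O(\varepsilon))\left(\frac{\mathcal V}{k}+\frac{\mathcal B}{k^2}\right).$$

*The adjusted WLSM and the maximum likelihood estimator (defined arbitrarily when it does not exist) both have expected squared sine error $(1+O(\varepsilon))\mathcal V/k$.*

Let $k^*(n,b)$ be the least $k_0$ such that the WLSM satisfies $\mathbb E\sin^2(\hat W,w)\le2\mathcal V/k$ for all $k\ge k_0$, all connected simple graphs on $n$ items, and all weights obeying Eq. (1).

**Theorem 2.** *(a) Under Eq. (1), $\mathcal B\le C\min(|E|,n^{3/2})\,\mathcal V$.*

*(b) Let $b>1$. For every integer $d$ with $C\le d\le\sqrt n$, there are a graph on $n$ items with at most $2nd$ edges and weights obeying Eq. (1) for which $\mathcal B\ge nd\,\mathcal V/C$.*

*(c) For fixed $b>1$, $k^*(n,b)=\Theta(n^{3/2})$.*

So for $n\log^2n\ll k\ll n^{3/2}$, the error of the WLSM can exceed that of maximum likelihood by a factor of order $n^{3/2}/k$.

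This does not mean that correcting the bias always helps. Fix $G$ and let $\theta$ range over all of $\mathbb H$. For a smooth map $g:\mathbb H\to\mathbb H$, let $\hat\theta^g=\hat\theta+g(\hat\theta)/k$, with no correction made if $\|g(\hat\theta)\|_2>k$. For a given loss, put

$$\Delta_g(\theta)=\lim_{k\to\infty}k^2\,\mathbb E\left[\operatorname{loss}(\hat\theta^g,\theta)-\operatorname{loss}(\hat\theta,\theta)\right].$$

We call the WLSM *improvable* if some $g$ has $\Delta_g\le0$ everywhere and $\Delta_g<0$ somewhere.

**Theorem 3.** *(a) Let the loss be $(\hat\theta-\theta)^TQ(\hat\theta-\theta)$, with $Q$ fixed and positive definite on $\mathbb H$. The WLSM is improvable if and only if $G$ can be disconnected by deleting at most three edges.*

*(b) Let the loss be $\sin^2(\hat W,w)$. The WLSM is improvable if and only if $G$ has at least three edges.*

## 2. Proof of Theorem 1

We expand the error to second order. It has three parts:

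- A linear part, which contributes $\mathcal V/k$.
- A quadratic part, whose mean contributes $\mathcal B/k^2$ and whose fluctuation is negligible.
- A cubic remainder, which an energy estimate controls.

### 2.1. Notation and basic estimates

Write $m_e$ for column $e$ of $M$, $\mathbf e_i$ for a basis vector, and $\circ$ for the entrywise product. Set

$$\xi=F-p,\qquad x=\hat\theta-\theta,\qquad K=M^TL^\dagger M,\qquad \operatorname{osc}(x)=\max_ix_i-\min_ix_i.$$

We use standard facts about electrical networks, for which see Lyons and Peres (2016). Eq. (1) gives $1/(4b)\le c_e\le1/4$ and $\mu_i=\Theta(1/n)$. Since $\sum_{i<j}R_{ij}=n\operatorname{Tr}L^\dagger$ and $R_{ij}\ge4/n$,

$$\mathcal V=\Theta(\operatorname{Tr}L^\dagger/n),\qquad \mathcal V\ge 1/(Cn). \tag{4}$$

We have $0<h_e\le1$, and Foster's identity states that $\sum_eh_e=n-1$. From $K\operatorname{diag}(c)K=K$ we get $\|K\|\le C$, and row $e$ of $K$ has squared norm at most $Ch_e$.

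The identity $\mathcal V=\sum_ec_e\|L^\dagger m_e\|_\mu^2$ and Cauchy-Schwarz give, for every $u\in\mathbb R^E$,

$$\|L^\dagger Mu\|_\mu^2\le C\mathcal V\|u\|_2^2. \tag{5}$$

If $f$ is the unit current from $i$ to $j$, then $(\mathbf e_i-\mathbf e_j)^TL^\dagger Mu=\sum_ef_eu_e/c_e$. This current is a mixture of simple paths, so $\|f\|_1\le n$ and $\|f\|_2\le\sqrt n$. Hence

$$\operatorname{osc}(L^\dagger Mu)\le C\min\left(n\|u\|_\infty,\sqrt n\|u\|_2\right). \tag{6}$$

Finally, by the mean value theorem,

$$\sin^2(\hat W,w)=\frac{\|e^x\|_\mu^2}{\sum_i\mu_ie^{2x_i}}=e^{O(\operatorname{osc}(x))}\|x\|_\mu^2. \tag{7}$$

### 2.2. Expanding the error

To treat both least squares methods together, let $a=0$ for the WLSM and $a=1$ for its adjusted version. Define

$$q_e=s_e\left(\xi_e(K\xi)_e-\frac{\xi_e^2}{2c_e}+\frac a{2k}\right),\qquad \eta=\|\xi\|_\infty+k^{-1/2}.$$

**Lemma 4.** *If $\|\xi\|_\infty\le1/(2+2b)$, then $x=L^\dagger M(\xi+q+r)$ with $\|r\|_2\le Cn\eta^3$.*

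*Proof.* No fraction equals $0$ or $1$, and $\hat c_e\ge1/C$. Put $\delta_e=\hat c_e-c_e=-s_e\xi_e-\xi_e^2$. The normal equations are $M\operatorname{diag}(\hat c)M^Tx=M\zeta$, where

$$\zeta_e=\hat c_e(Y_e-m_e^T\theta)+\frac{a(2F_e-1)}{2k}=\xi_e-\frac{s_e\xi_e^2}{2c_e}+\frac{as_e}{2k}+O(\eta^3).$$

Here we used $Y_e-m_e^T\theta=\xi_e/c_e+s_e\xi_e^2/(2c_e^2)+O(|\xi_e|^3)$. Multiplying the normal equations by $x^T$ gives $\|M^Tx\|_2\le C\|\zeta\|_2\le Cn\eta$. They can also be written as

$$x=L^\dagger M(\zeta-\delta\circ M^Tx).$$

Applying $M^T$ shows that $\|M^Tx-K\xi\|_2\le Cn\eta^2$. Now let $r=\zeta-\delta\circ M^Tx-\xi-q$. Its entries are

$$r_e=s_e\xi_e(M^Tx-K\xi)_e+\xi_e^2(M^Tx)_e+O(\eta^3),$$

and the bound follows. □

**Lemma 5.** *We have $\mathbb Eq=(\gamma+as/2)/k$ and $\mathbb E\|L^\dagger M(q-\mathbb Eq)\|_\mu^2\le C\mathcal V/k^2$.*

*Proof.* The $\xi_e$ are independent and centered, with variance $c_e/k$ and fourth moment $O(k^{-2})$. This gives the mean.

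Up to a constant, $u^Tq$ equals $\xi^TN\xi$, where $N=\operatorname{diag}(s\circ u)(K-\frac12\operatorname{diag}(c)^{-1})$. Its variance is at most $C\|N\|_F^2/k^2\le C\|u\|_2^2/k^2$. Thus $\operatorname{Cov}(q)\preceq C\operatorname{diag}(c)/k^2$, and the identity preceding Eq. (5) completes the proof. □

### 2.3. Combining the estimates

*Proof of Theorem 1.* The hypothesis gives $k\ge n$. Let $t=2\sqrt{(\log k)/k}$. For any fixed $u$, Hoeffding's inequality gives $|u^T\xi|\le t\|u\|_2$ except with probability $2k^{-8}$. Apply this to the coordinate vectors, the rows of $K$, and the vectors $(f_e/c_e)_e$ for all pairs of items. We obtain an event $\mathcal G$ with $P(\mathcal G^c)\le k^{-5}$ on which

$$\|\xi\|_\infty\le t,\qquad |(K\xi)_e|\le Ct\sqrt{h_e},\qquad \operatorname{osc}(L^\dagger M\xi)\le Ct\sqrt n.$$

On $\mathcal G$, Lemma 4 applies with $\|q\|_\infty\le Ct^2$ and $\|r\|_2\le C\varepsilon/\sqrt k$. By Eq. (6), $\operatorname{osc}(x)\le C\varepsilon$.

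Let $Z=L^\dagger M(\xi+\mathbb Eq)$ and

$$\rho=\mathbb E\|Z\|_\mu^2=\mathcal V/k+\|L^\dagger M\,\mathbb Eq\|_\mu^2.$$

Lemma 5 and Eq. (5) give $\mathbb E[\|x-Z\|_\mu^21_{\mathcal G}]\le C\varepsilon^2\rho$.

The complement of $\mathcal G$ is negligible. Indeed, $\sin^2\le1$ and $\|Z\|_\mu\le Cn$ always, while $\rho\ge1/(Ck^2)$ by Eq. (4). So $\mathcal G^c$ contributes $O(\rho/k)$ to both $\mathbb E\sin^2(\hat W,w)$ and $\mathbb E\|Z\|_\mu^2$. The triangle inequality in $L^2$ and Eq. (7) now give

$$\mathbb E\sin^2(\hat W,w)=(1+O(\varepsilon))\rho.$$

For $a=0$ we have $\rho=\mathcal V/k+\mathcal B/k^2$. For $a=1$ we have $\mathbb Eq=s\circ h/k$, so Eq. (5) and Foster's identity give $\rho=(1+O(n/k))\mathcal V/k$.

It remains to treat maximum likelihood, which minimizes

$$\mathcal L(\vartheta)=\sum_e\left[\log(1+e^{m_e^T\vartheta})-F_em_e^T\vartheta\right].$$

At $\vartheta_0=\theta+L^\dagger M\xi$, the linear terms in the gradient cancel. The gradient is therefore $Mu$ with $|u_e|\le(K\xi)_e^2$. On $\mathcal G$, Foster's identity gives $\|u\|_2\le Ct^2\sqrt n\le C\varepsilon/\sqrt k$. For $y\in\mathbb H$ with $\|M^Ty\|_2\le1$,

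$$\mathcal L(\vartheta_0+y)-\mathcal L(\vartheta_0)\ge\|M^Ty\|_2^2/C-\|u\|_2\|M^Ty\|_2.$$

By convexity, the minimizer exists and equals $\vartheta_0+y$ with $\|M^Ty\|_2\le C\|u\|_2$. Its error is $L^\dagger M(\xi+r)$, where $r=c\circ M^Ty$ has norm at most $C\varepsilon/\sqrt k$. The preceding argument applies with $q=0$. □

## 3. Proof of Theorem 2

The bias accumulates along electrical currents, so we need to bound their $\ell_1$ norms. Hendrickx et al. (2020, Lemma 7) use Cauchy-Schwarz, which gives $\|f\|_1^2\le C|E|\max_{i,j}R_{ij}$. The following lemma replaces $|E|$ by $n^{3/2}$, and the largest resistance by the average one. We state it in dual form and prove it in Section 3.1.

**Lemma 6.** *If $Ly=M(c\circ u)$ and $\|u\|_\infty\le1$, then $\operatorname{osc}(y)^2\le C\sqrt n\operatorname{Tr}L^\dagger$.*

*Proof of Theorem 2.* (a) Since $|\gamma_e|\le1/2$, Eq. (5) gives $\mathcal B\le C|E|\mathcal V$. Lemma 6 and Eq. (4) give $\mathcal B\le\operatorname{osc}(\beta)^2\le Cn^{3/2}\mathcal V$.

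(b) Split the items into $\ell=\lfloor n/d\rfloor\ge d$ groups with sizes between $d$ and $2d$. Join consecutive groups by complete bipartite graphs. Give group $j$ the weight $\exp(\lambda\,(j\bmod3))$, where $\lambda=\frac12\log b$.

A unit flow can spread from an item over a neighboring group, move uniformly from group to group, and collect at any other item. Thus

$$\mathcal V\le\max_{i,j}R_{ij}\le C(1/d+\ell/d^2)\le C\ell/d^2.$$

By symmetry, all edges between groups $j$ and $j+1$ share one value $h_j$. Foster's identity in their bipartite subgraph, together with Rayleigh monotonicity, gives $h_j\le2/d$.

The vector $(\gamma_e/c_e)_e$ has the form $M^Ty$ with $y$ constant on groups, so $\beta$ equals $y$ up to a constant. Since $s_e/c_e=2\sinh(m_e^T\theta)$, indexing by groups gives

$$\beta_{j+1}-\beta_j=(2h_j-1)\sinh(\theta_{j+1}-\theta_j).$$

Any three consecutive steps of $\theta$ consist of two rises by $\lambda$ and one fall by $2\lambda$. Therefore

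$$\beta_{j+3}-\beta_j\ge(1-4/d)\sinh2\lambda-2\sinh\lambda.$$

Since $\sinh2\lambda>2\sinh\lambda$, this is at least $1/C$ for $d\ge C$. Each group has $\mu$-mass at least $1/(C\ell)$. Summing over pairs of groups congruent modulo three gives $\mathcal B\ge\ell^2/C$. Hence $\mathcal B/\mathcal V\ge\ell d^2/C\ge nd/C$.

(c) If $k\ge An^{3/2}$, then $\varepsilon\le A^{-1/3}k^{-1/6}\log k$ and $\mathcal B/(k\mathcal V)\le C/A$. For large $A$, Theorem 1 bounds the error by $2\mathcal V/k$.

Conversely, take $d=\lfloor\sqrt n\rfloor$ in (b) and $k=\lfloor n^{3/2}/A\rfloor$. As $n\to\infty$ we have $\varepsilon\to0$, and the error is at least $(1-o(1))(1+A/C)\mathcal V/k$. This exceeds $2\mathcal V/k$ for large $A$. □

The same proof works with any constant greater than one in place of $2$.

### 3.1. Proof of Lemma 6

We sort the items into layers according to $y$. A layer that is large relative to its neighbors contributes to the sum of inverse degrees, and a run of small layers contributes resistance. Both force $T=\operatorname{Tr}L^\dagger$ to be large. Inverse degrees alone control the diameter of a graph only up to a nearly logarithmic factor (Erdős et al., 1988), which is why we use both effects.

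*Step 1: layers.* Shift $y$ so that $\min_iy_i=0$. Consider a level $0<\tau<\max_iy_i$ that is not a value of $y$. Let $E_\tau$ be the set of edges crossing it. Summing the equation for $y$ over $\{i:y_i>\tau\}$ gives

$$J(\tau):=\sum_{e\in E_\tau}c_e|m_e^Ty|\le\sum_{e\in E_\tau}c_e.$$

Call $e$ *short* if $|m_e^Ty|\le2$. Short edges then carry at least half the conductance of $E_\tau$. Their number $\sigma(\tau)$ therefore satisfies

$$\sigma(\tau)\ge1,\qquad J(\tau)\le\sigma(\tau),\qquad |E_\tau|\le C\sigma(\tau). \tag{8}$$

Let layer $j$ be $\{i:2j\le y_i<2j+2\}$, for $0\le j\le\lfloor\operatorname{osc}(y)/2\rfloor$. Let $n_j$ be its size, with $n_j=0$ outside this range, and put $N_j=n_{j-2}+\dots+n_{j+2}$.

Short edges join equal or consecutive layers, so no layer is empty. Since $G$ is simple, $\sigma(\tau)\le N_j^2$ for $2j-2<\tau<2j+4$. An edge from layer $j$ either ends in layers $j-1,j,j+1$ or crosses all levels of an adjacent layer. By Eq. (8), the degrees in layer $j$ sum to at most $CN_j^2$.

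*Step 2: two bounds on $T$.* Cauchy-Schwarz gives $L^\dagger_{ii}L_{ii}\ge(1-1/n)^2$, so $L^\dagger_{ii}\ge1/\deg(i)$. Thus $T\ge1$, and

$$T\ge\sum_i\frac1{\deg(i)}\ge\frac1C\sum_j\frac{n_j^2}{N_j^2}. \tag{9}$$

For any Lipschitz function $\psi$, Cauchy-Schwarz on each edge bounds the energy of $\psi(y)$ by $\int\psi'(\tau)^2J(\tau)\,d\tau$. Take $\psi'=1/J$ on $[y_i,y_{i'}]$ and zero elsewhere. The Dirichlet principle gives $R_{ii'}\ge\int_{y_i}^{y_{i'}}d\tau/J(\tau)$. Writing $S_j^-=\sum_{l<j}n_l$ and $S_j^+=\sum_{l>j}n_l$, and summing over pairs, we get

$$nT\ge\sum_j\frac{S_j^-S_j^+}{N_j^2}. \tag{10}$$

*Step 3: counting layers.* Choose $j^*$ with $S_{j^*}^-,S_{j^*}^+\le n/2$. We count the indices $0<j<j^*$, for which $S_j^+\ge n/2$. The other side is symmetric.

For $\nu=1,2,4,\dots$, let $I_\nu$ be the interval of such indices with $\nu\le S_j^-<2\nu$. Remove its last index to get $I$, so that $\sum_{j\in I}n_j\le\nu$. Remove two more indices from each end to get $I^\circ$, which we may assume is nonempty. Define

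$$\bar n_j=\max_{l\in I}n_l2^{-|j-l|}\qquad(j\in I).$$

Then $\sum_{j\in I}\bar n_j\le3\nu$, and $N_j\le13\bar n_j$ on $I^\circ$.

Call $l\in I$ a *peak* if $\bar n_l=n_l$. By the triangle inequality, the maximum defining any $\bar n_j$ is attained at a peak. Each peak in $I^\circ$ contributes at least $1/169$ to the last sum in Eq. (9). Hence there are at most $4+CT\le CT$ peaks.

Put $z_j=\sqrt\nu/\bar n_j$. By Eq. (10), $\sum_{j\in I^\circ}z_j^2\le CT$, which bounds the sum of those $z_j$ that are at least one. Each remaining term equals $z_l2^{|j-l|}<1$ for some peak $l$, and such terms sum to at most four per peak. So $\sum_{j\in I^\circ}z_j\le CT$, and

$$|I^\circ|^2\le\sum_{j\in I^\circ}z_j\sum_{j\in I^\circ}z_j^{-1}\le CT\sqrt\nu.$$

It follows that $|I_\nu|\le C\nu^{1/4}\sqrt T$. Summing over powers of two up to $n$ shows that there are at most $Cn^{1/4}\sqrt T$ layers. □

## 4. Proof of Theorem 3

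We first turn improvability into a differential inequality, and then decide for which graphs it has a solution. Constants in this section may depend on $G$ and the loss. We identify functions on $\mathbb H$ with scale-invariant functions of $w$, and take matrix inverses on $\mathbb H$.

### 4.1. A differential inequality

For the sine loss, let $Q=\operatorname{diag}(\mu)-\mu\mu^T$. For either loss, set

$$\Sigma=L^\dagger,\qquad S=\Sigma Q\Sigma,\qquad \pi_0=\prod_ec_e^{1/2},\qquad H_i=\sum_{e\ni i}h_e.$$

**Lemma 7.** *With $\phi=\Sigma Qg$, we have*

$$\Delta_g=\phi^TS^{-1}\phi+2\operatorname{div}\phi+2\alpha^T\phi. \tag{11}$$

*Here $\alpha=\nabla\log\pi_0$ for a fixed quadratic loss, and $\alpha=\nabla\log\pi_0+\mu-\mathbf 1+H/2$ for the sine loss.*

*Proof.* Fix $\theta$, on which constants in this proof may depend. The event in Lemma 4 fails with exponentially small probability, and both estimators are bounded by a polynomial in $k$. We may therefore restrict all expectations to that event. There $\hat\theta$ stays in a compact set, and

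$$\mathbb Ex=\beta/k+O(k^{-3/2}),\qquad \mathbb Exx^T=\Sigma/k+O(k^{-3/2}),\qquad \mathbb E\|x\|_2^3=O(k^{-3/2}).$$

The loss equals $x^TQx+\kappa(x,x,x)+O(\|x\|_2^4)$. For a fixed quadratic loss, $\kappa=0$. For the sine loss, expanding $1-(\sum_i\mu_ie^{x_i})^2/\sum_i\mu_ie^{2x_i}$ shows that $\kappa$ is the third joint cumulant under $\mu$. In both cases, the derivative of $Q$ in direction $y$ is $2\kappa(y,\cdot,\cdot)$.

Let $X$ be centered with covariance $\Sigma$, and let $Dg$ be the Jacobian of $g$. Taylor expansion gives

$$\Delta_g=g^TQg+2g^TQ\beta+2\operatorname{Tr}(\Sigma Q\,Dg)+3\,\mathbb E\kappa(X,X,g).$$

Since $\nabla c_e=-s_ec_em_e$ and $\partial_i\Sigma=-\Sigma(\partial_iL)\Sigma$, the divergence of $\Sigma$ is $\Sigma M(s\circ h)$. Hence

$$\operatorname{div}\phi=\operatorname{Tr}(\Sigma Q\,Dg)+g^TQ\Sigma M(s\circ h)+2\,\mathbb E\kappa(X,X,g).$$

Eq. (3) gives $\beta-\Sigma M(s\circ h)=-\frac12\Sigma Ms=\Sigma\nabla\log\pi_0$. Combining these identities,

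$$\Delta_g=\phi^TS^{-1}\phi+2\operatorname{div}\phi+2\phi^T\nabla\log\pi_0-\mathbb E\kappa(X,X,g).$$

This settles the quadratic case.

For the sine loss, put $U_i=X_i-\mu^TX$ and $\omega_i=\mathbb EU_i^2$. Then $\mathbb E\kappa(X,X,g)=g^TQ\omega=\phi^TL\omega$. From $U_i^2-U_j^2=2U_i(U_i-U_j)-(U_i-U_j)^2$ we obtain

$$(L\omega)_i=2\,\mathbb E[U_i(LX)_i]-H_i=2(1-\mu_i)-H_i,$$

which gives the stated $\alpha$. □

The quantity $1-H_i/2$ is the resistance curvature of Devriendt and Lambiotte (2022). The next lemma is a form of the classical recurrence criterion, and we include its proof. For a smooth $\pi>0$, write $\mathcal E(u)=\int_{\mathbb H}\pi\,\nabla u^TS\nabla u$.

**Lemma 8.** *(i) If $\alpha$ is not a gradient, the WLSM is improvable.*

*(ii) Suppose $\alpha=\nabla\log\pi$ and there are compactly supported Lipschitz functions $u_j\to1$ pointwise with $\mathcal E(u_j)\to0$. Then the WLSM is not improvable.*

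*(iii) Suppose $\alpha=\nabla\log\pi$ and $(\int_Bu)^2\le C\mathcal E(u)$ for some box $B$ of positive volume and all $u\in C_c^\infty$. Then the WLSM is improvable.*

*Proof.* Every smooth field $\phi$ arises from a smooth $g$, so we work with Eq. (11).

(i) In suitable orthonormal coordinates, $\partial_1\alpha_2-\partial_2\alpha_1\ge1/C$ on some ball. Let $\chi$ be a smooth bump supported there, and let $D_j=\partial_j+\alpha_j$. For $\phi=-t(D_2\chi^2,-D_1\chi^2,0,\dots,0)$ we have

$$\operatorname{div}\phi+\alpha^T\phi=-t(\partial_1\alpha_2-\partial_2\alpha_1)\chi^2,\qquad \|\phi\|_2\le Ct|\chi|.$$

Thus $\Delta_g\le-t\chi^2/C$ for small $t>0$.

(ii) Suppose $\Delta_g\le0$. Multiply Eq. (11) by $\pi u_j^2$ and integrate by parts. The integral $I_j=\int\pi u_j^2\phi^TS^{-1}\phi$ satisfies

$$I_j\le4\int\pi u_j\,\phi^T\nabla u_j\le4\sqrt{I_j\,\mathcal E(u_j)}.$$

So $I_j\to0$, and Fatou's lemma gives $\phi=0$.

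(iii) By Poincaré's inequality, $\mathcal E$ controls the squared $H^1$ norm on each ball containing $B$. The completion of $C_c^\infty$ under $\mathcal E$ is thus a Hilbert space of locally $H^1$ functions.

For a nonzero smooth bump $\chi\ge0$, minimize $\mathcal E(u)-2\int\chi u$ on this space. The minimizer is nonnegative, since passing to $|u|$ does not increase the objective. It solves $-\operatorname{div}(\pi S\nabla u)=\chi$ and is smooth by elliptic regularity. Taking $\phi=2S\nabla u/(1+u)$ gives $\Delta_g=-4\chi/(\pi(1+u))$. □

To verify (iii) we will use Cauchy-Schwarz in the form

$$\nabla u^TS\nabla u\ge\frac{(z^T\nabla u)^2}{(Lz)^TQ^{-1}(Lz)}\qquad(0\ne z\in\mathbb H). \tag{12}$$

### 4.2. Quadratic loss

*Proof of Theorem 3(a).* Here $\pi=\pi_0$. Suppose a cut has at most three edges, and let $z$ be the centered indicator of one side. Fix a box $B$. At the points $\theta_0+tz$, with $\theta_0\in B$ and $t\ge0$, we have $\pi_0\ge e^{-3t/2}/C$ and $\|Lz\|_2\le Ce^{-t}$. For $u\in C_c^\infty$, Eq. (12) gives

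$$u(\theta_0)^2\le2\int_0^\infty e^{t/2}(z^T\nabla u)^2\,dt\le C\int_0^\infty\pi_0\nabla u^TS\nabla u\,dt,$$

where the integrals run along this ray. Integrating over $\theta_0\in B$ verifies Lemma 8(iii).

Now suppose $G$ is 4-edge-connected. For a given $\theta$, choose a spanning tree $\mathcal T$ of maximum total conductance, and let $e^*$ be its weakest edge. Rayleigh monotonicity gives $\|\Sigma\|\le C/c_{e^*}$.

The cut obtained by deleting $e^*$ from $\mathcal T$ contains at least four edges of $G$. By maximality, each has conductance at most $c_{e^*}$. Their contribution to $\pi_0$ therefore cancels $\|\Sigma\|^2$, and

$$\pi_0\|S\|\le C\prod_{e\in\mathcal T\setminus\{e^*\}}c_e^{1/2}\le C\exp\Big(-\tfrac12\sum_{e\in\mathcal T\setminus\{e^*\}}|m_e^T\theta|\Big).$$

The differences along $\mathcal T$ are linear coordinates on $\mathbb H$, and this bound is integrable in all but one of them. Summing over the finitely many pairs $(\mathcal T,e^*)$ gives $\int_{\|\theta\|_2\le2j}\pi_0\|S\|\le Cj$. Let $u_j$ equal one up to radius $j$ and decrease linearly to zero at radius $2j$. Then $\mathcal E(u_j)\le C/j$, and Lemma 8(ii) applies. □

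### 4.3. Sine loss

Since $\mu=\nabla\log\|w\|_2$, the field $\alpha$ is a gradient exactly when the form $\sum_iH_i\,d\theta_i$ on $\mathbb R^n$ is closed.

**Lemma 9.** *If $G$ contains a cycle, this form is not closed.*

*Proof.* By Kirchhoff's theorem, $H_i$ is the expected degree of $i$ in a spanning tree drawn with probability proportional to the product of its conductances. Suppose $G-v$ is connected, and let $w_v\to0$. Then $c_{vi}\sim w_v/w_i$, and trees in which $v$ is a leaf dominate. Locally uniformly in the other weights,

$$H_i^G\to H_i^{G-v}-\partial_i\log\sum_{j\sim v}w_j^{-1}\qquad(i\ne v).$$

Integrals around loops pass to the limit, so closedness for $G$ implies closedness for $G-v$. Choose an induced cycle and delete the other vertices, farthest first. It thus suffices to treat a cycle of length $\ell$.

There $h_e=1-c_e^{-1}/D$, where $D=\sum_ec_e^{-1}$ and $c_e^{-1}=2+2\cosh(m_e^T\theta)$. For adjacent vertices $1,2$, differentiation at $\theta=t\mathbf e_1$ gives

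$$\partial_2H_1-\partial_1H_2=16(\ell-3)\sinh(t)/D^2.$$

This settles $\ell\ge4$.

For $\ell=3$, let $\sigma_1,\sigma_2,\sigma_3$ be the elementary symmetric polynomials of $w$. Then

$$\sum_i(H_i-1)\,d\theta_i=\frac{\sum_i(\sigma_1-w_i)^2dw_i}{\sigma_1\sigma_2+3\sigma_3}=\frac{\sigma_1d\sigma_2-\sigma_2d\sigma_1+d\sigma_3}{\sigma_1\sigma_2+3\sigma_3}.$$

On $\sigma_1=1$ this is $(d\sigma_2+d\sigma_3)/(\sigma_2+3\sigma_3)$. It is not closed near a point with distinct weights, where $\sigma_2,\sigma_3$ are local coordinates. □

*Proof of Theorem 3(b).* Lemmas 8(i) and 9 handle graphs with a cycle, so let $G$ be a tree. Then $H_i=\deg(i)$. Choose a root $v$, and let $e^+$ and $e^-$ be the parent and child of edge $e$. We have $\alpha=\nabla\log\pi$ with

$$\pi=\pi_0\|w\|_2\prod_iw_i^{\deg(i)/2-1}=\frac{\|w\|_2}{w_v}\prod_e\frac{w_{e^+}}{w_{e^+}+w_{e^-}}.$$

Use the coordinates $t_e=\theta_{e^+}-\theta_{e^-}$. The coordinate direction $z_e$ satisfies $Lz_e=c_e(\mathbf e_{e^+}-\mathbf e_{e^-})$.

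*Case 1: at least three edges.* For $y\in\mathbb H$ we have $y^TQ^{-1}y=\sum_iy_i^2/\mu_i$. On the orthant where all $t_e\ge0$, we have $\pi\ge2^{-|E|}$, $c_e\le w_{e^-}/w_{e^+}$, and $\|w\|_2^2\le nw_v^2$. There Eq. (12) gives, for each edge,

$$\pi\nabla u^TS\nabla u\ge(w_{e^+}/w_v)^2(\partial_eu)^2/C. \tag{13}$$

The tree contains a star or a path with three edges. We can therefore choose the root and edges $e_1,e_2,e_3$ so that $e_1,e_2$ have parent $v$, while $e_3$ has parent $v$ or $e_2^-$.

Let $B(a_1,a_2,a_3)$ be the box with $0\le t_{e_j}\le a_j$ and all other coordinates in $[0,1]$. Suppose we change side $j$ between two values, the larger being $a'$, and the other two sides have product $A$. By Cauchy-Schwarz, the average of $u$ changes by at most

$$\left(\frac{a'}A\int(\partial_{e_j}u)^2\right)^{1/2},$$

with the integral over the larger box. By Eq. (13), this integral is at most $C\mathcal E(u)$ when $j=1,2$, and also when $j=3$ and $a_2=1$.

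For $a=1,2,4,\dots$, follow the chain of boxes

$$(a^2,1,a)\to(a^2,a^2,a)\to(4a^2,a^2,a)\to(4a^2,1,a)\to(4a^2,1,2a).$$

Each step changes the average by at most $C\sqrt{\mathcal E(u)/a}$. These bounds are summable, and the averages tend to zero for compactly supported $u$. Lemma 8(iii) therefore holds with $B=B(1,1,1)$.

*Case 2: one edge.* Here $\pi\le1$ and $\nabla u^TS\nabla u=\mu_1\mu_2c_e^{-2}(\partial_eu)^2\le4(\partial_eu)^2$. Linear cutoffs on the real line verify Lemma 8(ii).

*Case 3: two edges.* Let item $2$ be the middle vertex. Put $y_j=w_2/(w_2+w_j)$ for $j=1,3$, and $y=y_1+y_3$. Then

$$\frac\pi y=\frac{\|w\|_2}{w_1+2w_2+w_3}\in\left[\frac1{\sqrt6},1\right].$$

For $j=1,3$, substitution gives $\mu_j(1-\mu_j)/c_{2j}^2\le2/\pi^2$. These are the diagonal entries of $S$ in the coordinates $t_e$, so $\pi\|S\|\le C/y$.

We first cut off the region where $y$ is small. For $0<\delta\le1/4$, let $\chi_\delta=\min(1,(y/\delta-1)_+)$. Since $\nabla y=L\mathbf e_2$,

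$$\nabla y^TS\nabla y=\mu_2(1-\mu_2)\le2y_1y_3.$$

Where $y\le1/2$, Lebesgue measure on $\mathbb H$ is at most $C\,dy_1dy_3/(y_1y_3)$. Thus

$$\mathcal E(\chi_\delta)\le C\int_{y_1+y_3\le2\delta}\delta\cdot\delta^{-2}\,dy_1dy_3\le C\delta.$$

Since $\mathbb H$ is a plane, there are logarithmic cutoffs $0\le\psi_j\le1$ of compact support with $\psi_j\to1$ and $\int\|\nabla\psi_j\|_2^2\to0$. They satisfy

$$\mathcal E(\chi_\delta\psi_j)\le C\delta+\frac C\delta\int\|\nabla\psi_j\|_2^2.$$

Letting $\delta\to0$ slowly with $j$ verifies Lemma 8(ii). □

## 5. Conclusions

The two lower-order terms of the WLSM combine into a bias governed by the numbers $h_e-\frac12$. For bounded weight ratios, this bias can dominate the error until $k$ reaches order $n^{3/2}$, and no longer. Yet on a 4-edge-connected graph, every nonzero smooth correction of the output raises the second-order quadratic error at some weight vector.

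The threshold $n^{3/2}$ concerns the WLSM and is not a lower bound for other estimators. We have not tracked its dependence on $b$. Theorem 3 concerns corrections computed from $\hat\theta$ alone, with unrestricted weights, and does not rule out improvements that reuse the raw comparisons.
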